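# A short proof of finite termination for the family of EN-like methods

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of the theorem of Meier Yang and Gallivan that, in exact arithmetic and in the absence of breakdown, every full EN-like method solves a linear system of order $n$ in at most $n$ steps. The residual is shown to lie in an invariant subspace of the current error matrix, whose dimension drops in every step. The same argument replaces $n$ by the dimension of the initial Krylov space and recovers Gay's $2n$-step theorem for Broyden's method. An example is presented for which all $n$ steps are needed.

## 1. Introduction

Iterative solvers based on rank-one updates compute an approximate solution of $Ax=b$ together with an approximation $H_k$ to $A^{-1}$. Their finite termination is easy to understand when each update preserves the earlier secant conditions. A general update, however, destroys these conditions, and $H_k$ need not reach $A^{-1}$. A different explanation is then needed.

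In this paper, we give such an explanation for two families of methods:

- (i) the Broyden methods [1];
- (ii) the EN-like methods of Meier Yang and Gallivan [5], which generalize the method of Eirola and Nevanlinna [2].

Throughout, arithmetic is exact, the methods are neither restarted nor truncated, and the termination results assume that no denominator vanishes.

Gay [3] proved that family (i) terminates in at most $2n$ steps if every second step has unit length. O'Leary [6] explained the termination by showing that the residuals lie in nested subspaces of decreasing dimension. For family (ii), the bound is $n$. This is Theorem 8 of [5], whose proof is deferred there to the thesis [4].

Our goal is a simple proof of this last theorem in full generality. It takes a few lines and uses only the definition of the method and the fact that a linear map with a nontrivial kernel lowers dimension. The methods are recalled in Section 2, and the proof is given in Section 3. Section 4 relates it to earlier arguments, and Section 5 shows that the bound is attained.

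## 2. Two families of rank-one methods

Let $A\in\mathbb C^{n\times n}$ and $b\in\mathbb C^n$. The real case is included. Both algorithms below stop as soon as the residual $r_k=b-Ax_k$ is zero.

### 2.1. The Broyden family

A member of this family is specified by vectors $f_k$ and step lengths $\alpha_k$.

**Algorithm 1** (*Broyden's method*).

Initialization: choose any $x_0\in\mathbb C^n$ and $H_0\in\mathbb C^{n\times n}$.

For $k=0,1,\dots$, while $r_k\neq0$:

$$p_k=H_kr_k,\qquad q_k=Ap_k \tag{1}$$

$$H_{k+1}=H_k+\frac{(p_k-H_kq_k)f_k^H}{f_k^Hq_k} \tag{2}$$

$$x_{k+1}=x_k+\alpha_kp_k \tag{3}$$

end

### 2.2. The EN-like family

These methods use the same update, but compute the step from the updated matrix [5, Algorithms 3 and 4].

**Algorithm 2** (*EN-like method*).

Initialization: choose any $x_0\in\mathbb C^n$ and $H_0\in\mathbb C^{n\times n}$.

For $k=0,1,\dots$, while $r_k\neq0$: compute $p_k$, $q_k$, $H_{k+1}$ by (1) and (2), and set

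$$x_{k+1}=x_k+H_{k+1}r_k \tag{4}$$

end

In both families, the vectors $f_k$ may depend on the iteration in any way.

### 2.3. The error matrix

Let $E_k=I-AH_k$. In terms of this matrix, (1) reads

$$q_k=r_k-E_kr_k. \tag{5}$$

Since $A(p_k-H_kq_k)=E_kq_k$, multiplying (2) by $A$ gives

$$E_{k+1}z=E_k\left(z-\frac{f_k^Hz}{f_k^Hq_k}\,q_k\right)\qquad\text{for all } z\in\mathbb C^n. \tag{6}$$

These two identities hold for both families. For the EN-like method, multiplying (4) by $A$ also gives

$$r_{k+1}=E_{k+1}r_k. \tag{7}$$

## 3. Termination theory

### 3.1. Termination of the EN-like methods

The following is Theorem 8 of [5]. Neither $A$ nor any $H_k$ is assumed to be nonsingular.

**Theorem 1.** *Assume that $f_k^Hq_k\neq0$ in every step performed by the EN-like method. Then $r_k=0$ for some $k\le n$.*

**Proof.** Call a subspace $V$ *$k$-admissible* if $r_k\in V$ and $E_kV\subseteq V$. Let $V$ be $k$-admissible and $r_k\ne0$. We show that $W=E_{k+1}V$ is $(k+1)$-admissible and has smaller dimension.

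By (5), $q_k\in V$. Therefore (6) gives

$$E_{k+1}V\subseteq E_kV\subseteq V. \tag{8}$$

Thus $W\subseteq V$, and so $E_{k+1}W\subseteq E_{k+1}V=W$. By (7), $r_{k+1}\in W$. Finally, (6) shows that $E_{k+1}$ annihilates $q_k$, which is a nonzero vector of $V$. Hence $\dim W<\dim V$.

The space $\mathbb C^n$ is $0$-admissible. If $r_0,\dots,r_{n-1}$ are all nonzero, then $n$ such reductions give an $n$-admissible space of dimension zero, so $r_n=0$. $\square$

The reduction can start from any $0$-admissible space. The smallest one is the Krylov space

$$K=\operatorname{span}\{r_0,E_0r_0,E_0^2r_0,\dots\}=\operatorname{span}\{r_0,AH_0r_0,(AH_0)^2r_0,\dots\},$$

which is contained in $\operatorname{span}\{r_0\}+\operatorname{range}E_0$. Starting from $K$, we obtain a bound that takes the preconditioner $H_0$ into account.

**Corollary 2.** *Under the assumption of Theorem 1, $r_k=0$ for some $k\le d$, where*

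$$d=\dim K\le\min\{n,\ 1+\operatorname{rank}E_0\}.$$

### 3.2. Termination of the Broyden methods

For Broyden's method the same subspace $W$ can be used, but the residual needs one more step to enter it. This accounts for the factor of two in Gay's theorem [3], which we state with the same $d$.

**Theorem 3.** *Assume that $f_k^Hq_k\neq0$ in every step performed by Broyden's method, and that $\alpha_k=1$ for odd $k$. Then $r_k=0$ for some $k\le2d\le2n$.*

**Proof.** Let $k$ be even, let $r_k$ and $r_{k+1}$ be nonzero, and let $V$ be $k$-admissible. Put $W=E_{k+1}V$. As before, (5) and (6) give $q_k\in V$, the inclusions (8), and $\dim W<\dim V$.

Since $r_{k+1}=r_k-\alpha_kq_k\in V$, the space $V$ is also $(k+1)$-admissible. We can therefore apply (8) at index $k+1$ and get

$$E_{k+2}W\subseteq E_{k+2}V\subseteq E_{k+1}V=W.$$

Since $\alpha_{k+1}=1$, we have $r_{k+2}=r_{k+1}-q_{k+1}=E_{k+1}r_{k+1}\in W$. Thus $W$ is $(k+2)$-admissible.

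If $r_0,\dots,r_{2d-1}$ are all nonzero, then $d$ such reductions, starting from $K$, give $r_{2d}=0$. $\square$

## 4. Relationships between proofs

The identities of Section 2.3 are standard in the analysis of these methods [3,5,6]. The proofs differ in what they follow from one step to the next.

The method of Eirola and Nevanlinna [2] corresponds to $f_k=E_k^HE_kq_k$. For this choice, $E_{k+1}=(I-c_kc_k^H)E_k$ with orthonormal vectors $c_0,c_1,\dots$, and termination follows from their orthogonality. This structure is not available for general $f_k$.

Gay [3] treats general Broyden updates by an induction that establishes the linear independence of longer and longer sequences of Krylov vectors.

The work closest to ours is that of O'Leary [6], and the idea of confining the residuals of a secant method to shrinking subspaces is taken from there. She describes the subspaces through vectors orthogonal to them. These vectors are constructed recursively from a left null vector of the error matrix. They must then be shown to be linearly independent and orthogonal to the later residuals.

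The simplification here is to make the *invariance* of the subspace the induction hypothesis. The next subspace is then just the image of the present one, and its dimension is smaller because of the secant condition $E_{k+1}q_k=0$. No auxiliary vectors are constructed, no independence lemma is needed, and the rank of $E_k$ plays no role. The proof of Theorem 1 looks at only one iteration at a time.

Meier Yang and Gallivan [5] attribute Theorem 1 to the relationship between the two families. Indeed, (5)–(7) give $r_{k+1}=E_{k+1}E_kr_k$, so an EN-like step acts like two unit Broyden steps with the second update omitted. Because of this omission, Gay's theorem does not apply as it stands. We have not had access to the proof in the thesis [4], so our comparison is with the arguments [3,6] to which [5] points.

There is also a resemblance to the induced dimension reduction (IDR) theorem [7,8]. Its nested spaces are formed by intersecting with a fixed subspace and applying a matrix $I-\omega A$. By (6), our reduction can be written as $W=E_k(V\cap f_k^\perp)$, where both the hyperplane and the matrix may change in every step.

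## 5. A test problem

We now show that the bound of Theorem 1 is attained for every $n$. Let $u_1,\dots,u_n$ be the unit coordinate vectors, and take

$$A=\operatorname{diag}(2,3,\dots,n+1),\quad b=(1,\dots,1)^T,\quad x_0=0,\quad H_0=I,\quad f_k=u_{k+1}.$$

We claim that, for $0\le k\le n$, the matrix $E_k$ of the EN-like method agrees with $I-A$ on $U_k=\operatorname{span}\{u_{k+1},\dots,u_n\}$, and that

$$r_k=(I-A)^k\prod_{j=2}^{k+1}\left(I-\frac1jA\right)b. \tag{9}$$

This is clear for $k=0$. Assume that it holds for some $k<n$. By (9), $r_k\in U_k$ and $f_k^Hr_k\neq0$. Hence $q_k=Ar_k\in U_k$ and $f_k^Hq_k=(k+2)f_k^Hr_k\neq0$, so there is no breakdown. From (6) and (7),

$$r_{k+1}=(I-A)\left(r_k-\frac1{k+2}Ar_k\right),$$

which is (9) for $k+1$. Since $f_k^H$ vanishes on $U_{k+1}$, (6) also shows that $E_{k+1}$ agrees with $E_k$ there. This proves the claim.

By (9), the first zero residual is $r_n$. Moreover, $f_k^Hu_1=0$ for $k\ge1$, so

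$$E_nu_1=E_1u_1=(I-A)\left(u_1-\tfrac12Ab\right).$$

For $n\ge2$, the second component of this vector is $3$. The method then terminates with $H_n\neq A^{-1}$.

## 6. Conclusions

In the absence of breakdown, the termination of the full EN-like methods follows from one observation: the updated error matrix maps an invariant subspace containing the residual onto a smaller subspace of the same kind. Broyden's method with unit steps achieves the same reduction in two iterations. The argument requires the full update (2), and it makes no statement about restarted or truncated versions or about rounding errors.
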